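\documentclass{llncs}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage[inline]{enumitem}

\newcommand{\mypara}[1]{\bigskip\noindent\textbf{#1.}}
\newcommand{\sd}{\mathbin{\triangle}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calF}{\mathcal{F}}

\title{Short Hardness Proofs for Aggregating Rankings and Committees}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}

\pagestyle{plain}

\maketitle

\begin{abstract}
Bulteau, Shahaf, Shapiro, and Talmon proved that, for every real $p>1$, it is NP-hard to find a ranking that minimizes the sum of the $p$-th powers of its swap distances to given rankings. Their proof builds on the hardness of Kemeny aggregation. We give a short, direct reduction from 1-in-3 satisfiability, with two opposite voters per clause and one further pair. Its analysis consists of one distance identity and the convexity of $t^p$ at two points, and it applies as well to committees of unrestricted size. We also shorten the proof of their second theorem, that it is coNP-hard to decide whether the majority committee is a Condorcet winner among committees of unrestricted size: one additional alternative removes the case analysis from their reduction. As in the original statements, the number of voters is part of the input.
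\end{abstract}

\section{Introduction}

A group that has to agree on a ranking, or on a committee, may ask each member for her favorite outcome and then look for an outcome close to all the answers. Bulteau et al.~\cite{bsst} develop this idea into a general model, in which votes and outcomes are points of a metric space. They study $L_p$ aggregation, which minimizes the sum of the $p$-th powers of the distances to the votes, and Condorcet aggregation, which seeks a point that wins every head-to-head comparison. Their two theorems mark computational limits of the model. \emph{This paper gives short proofs of both, each starting from a textbook NP-complete problem.}

Our main subject is the first theorem: $L_p$ aggregation of rankings is NP-hard for every $1<p<\infty$. The idea of our proof is that, when $p>1$, two voters at distance $2k$ from each other are served best by their midpoints, that is, by the points at distance $k$ from both. If the whole electorate consists of such pairs, then $L_p$ aggregation must return a common midpoint whenever there is one. Being a midpoint of a pair is a linear equation on the outcome, and linear equations express 1-in-3 satisfiability directly.

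We treat two settings:
\begin{enumerate*}[label=(\arabic*)]
\item social welfare functions (Section~\ref{section:swf}), where we carry out this argument; and
\item committee elections (Section~\ref{section:committees}), where we reuse it and then prove the second theorem, on Condorcet winners.
\end{enumerate*}

\subsection{Related Work}

The proof of Bulteau et al.~\cite[Theorem~1]{bsst} reduces from Kemeny aggregation (the case $p=1$), whose hardness requires a reduction of its own, from feedback arc set~\cite{btt}. It concatenates the votes in all their cyclic orders, separates the parts by blocks of dummy alternatives, argues that an optimal ranking respects this structure, and applies the power mean inequality. Cyclic concatenation was used for $p=\infty$ by Biedl et al.~\cite{biedl}, and Lederer et al.~\cite[Theorem~5.1]{lpw} follow that approach for $p=2$ and four voters. Peters~\cite{peters} and Madarasi~\cite{madarasi} recently proved Kemeny aggregation hard for three voters, and Madarasi derives consequences for other distance objectives. Our proof needs neither the hardness of Kemeny aggregation nor the concatenation step. Unlike these works, it does not give hardness for a constant number of voters.

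The closest work in technique is that of Chen et al.~\cite{chs}, who prove $L_p$ aggregation hard under the Hamming distance for every fixed rational $p>1$. The use of pairs of distant strings together with convexity is theirs~\cite[Lemma~2]{chs}; opposite strings also serve in the proof of Frances and Litman~\cite{fl} for $p=\infty$. Chen et al.\ reduce from 3-coloring, with vertex gadgets, edge gadgets, and a gadget that fixes the number of ones in a solution. The last of these depends on the numerator and denominator of $p$ and is analyzed by differentiation. We observe that exactly complementary pairs can do all of this work: one pair fixes the size of the solution, and one pair expresses a clause. Our encoding of sets as rankings, by swaps of disjoint adjacent pairs, is also known; see the local permutations of Bachmaier et al.~\cite{bbgh}.

For Condorcet committees we keep the vertex cover gadget of Bulteau et al.~\cite[Theorem~2]{bsst}; Remark~\ref{remark:credit} says what we change. Baharav et al.~\cite{bcw} prove coNP-hardness through an intermediate problem of unanimous improvement. They too use voters at the majority outcome to force a challenger to win over everybody else. For rankings, variants of Condorcet winners are known as popular rankings, with hardness results by van Zuylen et al.~\cite{zsw} and Kraiczy et al.~\cite{kcm}.

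\section{Formal Model}

\subsection{Metric Spaces and Voters}

We use the model of~\cite{bsst}. An election over a finite metric space $(X,d)$ is a list $V=(v_1,\ldots,v_n)$ of points of $X$, the \emph{ideal elements} of the voters. Voter $i$ \emph{prefers} $x$ to $y$ if $d(v_i,x)<d(v_i,y)$. We say that $x$ \emph{beats} $y$ if more voters prefer $x$ to $y$ than prefer $y$ to $x$.

\subsection{Aggregation Methods}

\begin{definition}
A \emph{Condorcet winner} is an element that beats every other element. A \emph{weak Condorcet winner} is an element that no element beats.
\end{definition}

\begin{definition}
For $1\le p<\infty$, the set $L_p(V)$ consists of the elements $x\in X$ that minimize $\sum_i d(x,v_i)^p$. The set $L_\infty(V)$ consists of those that minimize $\max_i d(x,v_i)$. \emph{$L_p$ aggregation} is the problem of finding an element of $L_p(V)$.
\end{definition}

\subsection{Overview of the Results}

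Table~\ref{table:results} lists what we prove. Throughout, $p$ is fixed, while the numbers of alternatives and voters are unbounded. The only hardness results we assume are that the following two problems are NP-complete~\cite[problems LO4 and GT1]{gj}.

\begin{itemize}
\item \textsc{Positive 1-in-3 Sat}~\cite{schaefer}: given a finite set $Y$ and a family $\calC$ of three-element subsets of $Y$, called clauses, decide whether some subset of $Y$ contains exactly one element of each clause. We call such a subset a \emph{solution}.
\item \textsc{Vertex Cover}: given a graph $(Y,E)$ and an integer $0\le k\le |Y|$, decide whether some set of at most $k$ vertices meets every edge.
\end{itemize}

\begin{table}[t]
\centering
\caption{The results proved here. Theorems~\ref{theorem:lp} and~\ref{theorem:condorcet} are the two theorems of~\cite{bsst}. Committees may have any size.}
\label{table:results}
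\setlength{\tabcolsep}{6pt}
\begin{tabular}{l l | l l}
Outcomes & Aggregation & Complexity & Proof \\ \hline\hline
Rankings & $L_p$, $1<p<\infty$ & NP-hard & Theorem~\ref{theorem:lp} \\
 & $L_\infty$ & NP-hard & Corollary~\ref{corollary:infinity} \\
 & Condorcet (existence) & coNP-hard & Corollary~\ref{corollary:existence} \\ \hline
Committees & $L_p$, $1<p\le\infty$ & NP-hard & Corollary~\ref{corollary:committees} \\
 & Condorcet (majority committee) & coNP-hard & Theorem~\ref{theorem:condorcet} \\
 & Condorcet (existence) & coNP-hard & Corollary~\ref{corollary:existence}
\end{tabular}
\end{table}

\section{Social Welfare Functions}\label{section:swf}

We begin with the aggregation of rankings into a ranking.

\mypara{Formal model}
The space $X$ consists of all linear orders of a finite set of alternatives. The distance $d(x,y)$ is the least number of swaps of adjacent alternatives that turn $x$ into $y$; equivalently, it is the number of pairs of alternatives that $x$ and $y$ order differently.

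\mypara{Sets as rankings}
Given a finite ordered set $U$, take two alternatives $a_j,b_j$ for each index $j\in U$. For $S\subseteq U$, let $v_S$ be the ranking that lists the alternatives by increasing index, with $b_j$ before $a_j$ exactly when $j\in S$. For example, if $U=\{1,2,3\}$, then
\[
v_{\{2\}} = a_1\succ b_1\succ b_2\succ a_2\succ a_3\succ b_3 .
\]
For an arbitrary ranking $x$, let $T(x)$ be the set of those $j$ for which $x$ puts $b_j$ before $a_j$. Let $c(x)$ be the number of pairs of alternatives with different indices in which $x$ puts the larger index first. Counting separately the pairs with different indices and those with equal indices gives
\begin{equation}\label{eq:distance}
d(x,v_S)=c(x)+|T(x)\sd S| .
\end{equation}
Note that $c(v_S)=0$ and $T(v_S)=S$.

\begin{theorem}\label{theorem:lp}
For every real $p>1$, $L_p$ aggregation of rankings under the swap distance is NP-hard.
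\end{theorem}

\begin{proof}
Let $(Y,\calC)$ be an instance of \textsc{Positive 1-in-3 Sat} and put $k=|Y|+1$. Let $U$ consist of $Y$, a new element $z$, and $k$ filler elements, so that $|U|=2k$. For each set $S$ in
\[
\calF=\{\emptyset\}\cup\{C\cup\{z\} : C\in\calC\},
\]
create the two voters $v_S$ and $v_{U\setminus S}$. Call a ranking \emph{balanced} if it is at distance exactly $k$ from every voter.

\smallskip
\emph{If a balanced ranking exists, then every optimal ranking is balanced.}
By~\eqref{eq:distance}, every ranking $x$ and every $S\in\calF$ satisfy
\begin{equation}\label{eq:pair}
d(x,v_S)+d(x,v_{U\setminus S})=2c(x)+2k\ \ge\ 2k .
\end{equation}
Since $t^p$ is strictly increasing and strictly convex for $t\ge0$, these two voters contribute at least $2k^p$ to the objective, with equality exactly when both distances are $k$. So the objective is at least $2|\calF|k^p$, with equality exactly for the balanced rankings.

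\smallskip
\emph{A balanced ranking exists if and only if $(Y,\calC)$ has a solution.}
If $x$ is balanced, then $c(x)=0$ by~\eqref{eq:pair}, so $T=T(x)$ satisfies $|T\sd S|=k$ for all $S\in\calF$. Conversely, $v_T$ is balanced for any such set $T$. Since $|T\sd S|=|T|+|S|-2|T\cap S|$, the condition on $T$ says that
\begin{equation}\label{eq:half}
|T|=k \qquad\text{and}\qquad |T\cap(C\cup\{z\})|=2\ \text{ for all } C\in\calC .
\end{equation}
From a solution we obtain such a $T$ by adding $z$ and enough fillers to reach size~$k$. In the other direction, if $T$ satisfies~\eqref{eq:half}, then so does $U\setminus T$. We may thus assume $z\in T$, and then $T\cap Y$ is a solution.

\smallskip
Hence we can decide $(Y,\calC)$ by computing any one optimal ranking and checking whether it is balanced. The construction and the check take polynomial time.
\qed\end{proof}

\begin{remark}
Neither the election nor the final check depends on $p$, so irrational exponents and tie-breaking need no special care. The construction is also a many-one reduction to the decision problem that asks, for a given integer $k$, whether some ranking $x$ has $(\frac1n\sum_i d(x,v_i)^p)^{1/p}\le k$.
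\end{remark}

The same election recovers the known result~\cite{biedl} for $p=\infty$.

\begin{corollary}\label{corollary:infinity}
$L_\infty$ aggregation of rankings under the swap distance is NP-hard.
\end{corollary}

\begin{proof}
By~\eqref{eq:pair}, the largest distance from $x$ to a voter is at least $k$, with equality exactly when $x$ is balanced. The rest of the proof is unchanged.
\qed\end{proof}

\section{Committee Elections}\label{section:committees}

We turn to committees whose size is not prescribed.

\mypara{Formal model}
For a finite set $A$ of alternatives, the space is $X=2^A$, with $d(x,y)=|x\sd y|$. When the number of voters is odd, the \emph{majority committee} consists of the alternatives that belong to more than half of the ideal elements.

\smallskip
We first obtain the NP-hardness theorem of Chen et al.~\cite{chs}, with no need for $p$ to be rational, together with its counterpart for $p=\infty$~\cite{fl}.

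\begin{corollary}\label{corollary:committees}
For $X=2^A$ and every $1<p\le\infty$, $L_p$ aggregation is NP-hard.
\end{corollary}

\begin{proof}
With $U$, $k$, and $\calF$ as above, take $A=U$ and the voters $S$ and $U\setminus S$ for each $S\in\calF$. The distances from any committee $T$ to such a pair sum to $2k$. As before, if some committee is at distance $k$ from every voter, then so is every optimal committee. Being at distance $k$ from every voter is condition~\eqref{eq:half}, which can be met if and only if $(Y,\calC)$ has a solution.
\qed\end{proof}

Next comes the second theorem of~\cite{bsst}.

\begin{theorem}\label{theorem:condorcet}
For $X=2^A$, it is coNP-hard to decide whether the majority committee is a Condorcet winner, even if the number of voters is odd. The same holds for weak Condorcet winners.
\end{theorem}

\begin{proof}
Let $(Y,E)$ and $k$ be an instance of \textsc{Vertex Cover} with $E\ne\emptyset$. The alternatives are the vertices, a new alternative $z$, and a set $B$ of $k$ dummies. Consider the $m=|E|+2$ committees
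\begin{equation}\label{eq:votes}
Y\cup\{z\},\qquad B\cup\{z\},\qquad B\cup e\quad(e\in E).
\end{equation}
Place two voters at each of them, and $2m-1$ voters at $\emptyset$. No alternative lies in all the committees~\eqref{eq:votes}, so each alternative is supported by at most $2m-2$ of the $4m-1$ voters. The majority committee is therefore $\emptyset$.

Let $h\ne\emptyset$ be a committee. The $2m-1$ voters at $\emptyset$ prefer $\emptyset$ to $h$. If all the other $2m$ voters prefer $h$, then $h$ beats $\emptyset$. Otherwise at most $2m-2$ voters prefer $h$, and $\emptyset$ beats $h$.

A voter at $S$ prefers $h$ to $\emptyset$ if and only if $|h\setminus S|<|h\cap S|$. Writing $\delta=|h\setminus B|-|h\cap B|$, these inequalities for the committees~\eqref{eq:votes} read, respectively,
\[
0<\delta,\qquad \delta<2|h\cap\{z\}|,\qquad \delta<2|h\cap e|\quad(e\in E).
\]
The first two say that $z\in h$ and $\delta=1$, that is, $z\in h$ and $|h\cap Y|=|h\cap B|$. Given this, the rest say that $h\cap Y$ is a vertex cover. Since $|B|=k$, such an $h$ exists if and only if the graph has a vertex cover of size at most $k$. Thus $\emptyset$ is beaten if there is such a cover, and beats every other committee if there is none.
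\qed\end{proof}

\begin{remark}\label{remark:credit}
Apart from $z$ and the number of dummies, the votes $\emptyset$, $Y\cup\{z\}$, and $B\cup e$ are those of~\cite{bsst} after a symmetric difference with $B$. The edge voters are doubled there too. We add $z$ and the vote $B\cup\{z\}$, and we double every vote in~\eqref{eq:votes}. This forces $\delta=1$, which replaces the original case analysis on the size of the challenger, as well as the assumptions on stars, isolated vertices, and the number of vertices.
\end{remark}

Bulteau et al.\ conjecture that Condorcet aggregation is hard for rankings too. Identity~\eqref{eq:distance} gives this in the following form. We include it for its short proof; hardness results for popular rankings appear already in~\cite{zsw,kcm}.

\begin{corollary}\label{corollary:existence}
Deciding whether a Condorcet winner exists is coNP-hard, both for $X=2^A$ and for rankings under the swap distance. The same holds for weak Condorcet winners.
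\end{corollary}

\begin{proof}
In the election above, every nonempty committee is beaten by removing one of its members. So a winner exists if and only if $\emptyset$ is one.

For rankings, take $U=A$ and replace each vote $S$ by $v_S$. Any ranking $x\ne v_\emptyset$ has two adjacent alternatives that $v_\emptyset$ orders the other way. At most $2m-2$ voters agree with $x$ on this pair, so swapping it yields a ranking that beats $x$. Hence only $v_\emptyset$ can be a winner. As before, $x$ beats $v_\emptyset$ if all $2m$ voters from~\eqref{eq:votes} prefer $x$, and is beaten by $v_\emptyset$ otherwise. By~\eqref{eq:distance}, if they all prefer $x$ to $v_\emptyset$, then in the committee election they all prefer $T(x)$ to $\emptyset$. Conversely, if they all prefer a committee $h$ to $\emptyset$, then they all prefer $v_h$ to $v_\emptyset$. So $v_\emptyset$ is a winner if and only if $\emptyset$ is.
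\qed\end{proof}

\section{Discussion}

We derived the hardness of $L_p$ aggregation from the hardness of finding a common midpoint of pairs of opposite voters. We close with two comments on the scope of this argument.

\subsection{Other Objectives}

The proof of Theorem~\ref{theorem:lp} applies verbatim to the objective $\sum_i f(d(x,v_i))$ for any strictly increasing, strictly convex $f$ on $[0,\infty)$. It does not apply to $p=1$, where all the rankings $v_T$ tie in our election. This is to be expected of an argument that also covers committees, for which $L_1$ aggregation is simply majority voting.

\subsection{Few Voters}

Our election has $4(|Y|+1)$ alternatives and $2(|\calC|+1)$ voters, so the number of voters grows with the formula. The theorem of~\cite{bsst} places no bound on this number, but the cyclic construction in its proof preserves it, and so can transfer the hardness of Kemeny aggregation for few voters~\cite{peters,madarasi}. We do not know whether a constant number of voters admits a proof as direct as the one given here.

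\end{document}
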